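# The price of identification for aggregated odds ratios in case-control studies

Claude

*Autonomous unpublished manuscript*

## Abstract

When the outcome rate is known only to lie in an interval of length $\Delta$, case-control data identify the log geometric odds ratio up to a set of worst-case width of order $\Delta$. We ask how much any other aggregation can improve on this. We allow every summary that depends only on the population distribution of the two conditional risks and equals the log odds ratio in a homogeneous population. We assume covariate densities on $[0,1]^d$ that are bounded above and below, strong overlap, and $s$-Hölder log odds. For $s>d/2$ we find, up to constants and for every $1\le k\le\infty$, the least estimation error among summaries whose identified sets have width at most $\Delta/k$. Narrowing by a factor $k$ initially multiplies the required sample size by $k^{d/\min(s,1)}$. Point identification costs the sup-norm rate $(\log n/n)^{s/(2s+d)}$. The lower bounds hold for all $s>0$, and the upper bounds are attained by power means of the odds, which are collapsible. For a fixed interval and any $s>0$, the least total error over all summaries has order $n^{-s/(2s+d)}$, the rate for estimating a regression at a single point.

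## 1 Introduction

Case-control studies sample on the outcome, so the fraction of cases in the data is set by the investigator. The conditional odds ratio is unaffected by this (Cornfield, 1951; Prentice and Pyke, 1979). Population summaries are affected, because the covariate distribution mixes cases and non-cases in a proportion that the study does not reveal. Analysts therefore supply either the outcome rate (van der Laan, 2008) or a range for it (Manski, 1995; King and Zeng, 2002).

The closest work to ours is Coston and Kennedy (2022), who treat the method of aggregation as something to be chosen. They show that the geometric mean makes the odds ratio collapsible, and they partially identify the resulting summary. They also estimate it at the root-$n$ rate, for each candidate outcome rate, when the nuisance functions converge faster than $n^{-1/4}$. This leaves open whether another aggregation could keep fast estimation while removing most of the dependence on the outcome rate.

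The minimax results that we know of fix the estimand. Jin and Syrgkanis (2025) show that first-order debiasing is optimal for the average log odds ratio when the nuisance estimators are black boxes. Robins et al. (2009) and Hou and Li (2026) give Hölder lower bounds for other causal targets. Choosing an estimand for its precision is familiar from Crump et al. (2009), who optimize over subpopulations and have no identification problem. Jun and Lee (2020) average the log odds ratio within cases or within non-cases. Those averages are point identified, but they change with the way exposure is assigned in the population.

Our upper bounds use familiar tools. A log power mean is a smoothed maximum, as used by Levis et al. (2023). Related functionals are studied by Lepski et al. (1999) and Holzmüller and Bach (2023). Fitting nuisance functions on separate folds, with undersmoothing, follows Newey and Robins (2018); see also McClean et al. (2024).

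Our main contribution is a lower bound that holds simultaneously for all summaries of the population distribution of risks, including discontinuous ones and ones that change with the sample size. Its proof links two homogeneous populations by a long chain, in which standard testing arguments (Tsybakov, 2009) alternate with changes of the outcome rate. We define the summaries and the Hölder model in Section 2, measure identification in Section 3, and introduce power means in Section 4. Section 5 gives the lower bound, and Section 6 matches it when $s>d/2$. Section 7 treats confidence intervals when the outcome rate is unknown.

## 2 Problem setting

A population $P$ has covariates $X\in[0,1]^d$, a binary exposure $A$, a binary outcome $Y$, and outcome rate $\rho=P(Y=1)$. Its conditional risks are $\nu_a(x)=P(Y=1\mid X=x,A=a)$. Under consistency, ignorability and overlap, these are the conditional risks of the potential outcomes.

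The data are $n$ independent draws from a law $Q$. Under $Q$, $Y\sim\mathrm{Bernoulli}(\omega)$ for a known $\omega\in(0,1)$, and $(X,A)\sim P(\cdot\mid Y)$. Let $f_y$ be the density of $X$ given $Y=y$, and put
$$
\pi(x)=Q(A=1\mid x),\quad \eta(x)=Q(Y=1\mid x),\quad \mu_a(x)=Q(Y=1\mid x,a),\quad m_a=\operatorname{logit}\mu_a-\operatorname{logit}\omega .
$$

**Definition 2.1 (Model).** Fix $s,L>0$ and $\epsilon\in(0,1/2)$. The model $\mathcal Q$ contains the laws with $Q(Y=1)=\omega$ such that, for all $a,y\in\{0,1\}$,
$$
\epsilon\le f_y\le 1/\epsilon,\qquad \epsilon\le\pi\le1-\epsilon,\qquad \|m_a\|_{C^s}\le L .
$$

The condition $s>d/2$, used for some results, is what permits estimation of $\mu_a$ faster than $n^{-1/4}$.

**Definition 2.2 (Summary).** A summary is a real-valued map $\Psi$ on compactly supported distributions on $(0,1)^2$. We require that its value at a point mass $(r_0,r_1)$ be $\operatorname{logit}r_1-\operatorname{logit}r_0$. Its value in a population is $\Psi$ applied to the law of $(\nu_0(X),\nu_1(X))$.

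Examples include the logarithms of the population, arithmetic and geometric odds ratios, and quantiles of the conditional log odds ratio. The class also contains the log marginal odds ratio under every Fréchet mean in the framework of Coston and Kennedy. We require neither collapsibility nor continuity. The class excludes averages weighted by the exposure mechanism or by an external reference distribution.

**Miscellaneous notation.** With $\ell=\lceil s\rceil-1$, the Hölder norm is
$$
\|v\|_{C^s}=\max_{|j|\le\ell}\|\partial^jv\|_\infty+\max_{|j|=\ell}\sup_{x\ne x'}\frac{|\partial^jv(x)-\partial^jv(x')|}{|x-x'|^{s-\ell}} .
$$
The norm $\|\cdot\|_2$ is taken under the uniform distribution, and $U$ is uniform on the covariate space. We write
$$
s_1=\min(s,1),\qquad \delta_n=n^{-s/(2s+d)} .
$$
All constants, including those in $\lesssim$, $\asymp$ and $O_P$, depend only on $(d,s,L,\epsilon,\omega)$. Results hold for all $n$ larger than such a constant.

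## 3 Identifiability

Each pair $(Q,\rho)$ determines a population. By Bayes' rule, its covariate density and risks are
$$
p_\rho=\rho f_1+(1-\rho)f_0,\qquad \operatorname{logit}\nu_a=m_a+\operatorname{logit}\rho. \tag{1}
$$
Write $\psi(Q,\rho)$ for the value of $\Psi$ in this population. The outcome rate is known to lie in a closed interval $I\subset(0,1)$ of length $\Delta>0$, which may depend on $n$.

**Definition 3.1 (Width).** The worst-case width of the identified set is
$$
W(\Psi)=\sup_{Q\in\mathcal Q}\ \sup_{\rho,\rho'\in I}|\psi(Q,\rho)-\psi(Q,\rho')| .
$$

The log geometric odds ratio $\Psi_0$ has $\psi(Q,\rho)=\int(m_1-m_0)p_\rho$. Hence
$$
W(\Psi_0)=\Delta\sup_{Q\in\mathcal Q}\Big|\int(m_1-m_0)(f_1-f_0)\Big|\asymp\Delta .
$$
Up to a constant, a summary with $W(\Psi)\le\Delta/k$ therefore improves on the geometric mean by a factor $k$. The value $k=\infty$ means point identification.

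## 4 On collapsibility

Narrower identified sets are compatible with collapsibility. Let $o_a=\nu_a/(1-\nu_a)$ and $OR=o_1/o_0$. For $\lambda>0$, define the log power odds ratio
$$
\Psi_\lambda=\log\frac{\{\mathbb E_P\,o_1(X)^\lambda\}^{1/\lambda}}{\{\mathbb E_P\,o_0(X)^\lambda\}^{1/\lambda}} .
$$
For $\lambda=\infty$, replace the power means by essential suprema. As $\lambda\to0$ we recover $\Psi_0$. By (1), the value of $\Psi_\lambda$ is
$$
G_\lambda(m_1,p_\rho)-G_\lambda(m_0,p_\rho),\qquad G_\lambda(m,p)=\frac1\lambda\log\int e^{\lambda m}p,\quad G_\infty(m,p)=\max m. \tag{2}
$$

**Proposition 4.1.** For $0<\lambda<\infty$, $\exp\Psi_\lambda$ is a weighted power mean of the conditional odds ratios. For $0<\lambda\le\infty$, it lies between their essential infimum and supremum, and
$$
W(\Psi_\lambda)\le \frac{2\Delta}{\epsilon^2\lambda}.
$$

*Proof.* We have $\exp(\lambda\Psi_\lambda)=\mathbb E_P[o_0^\lambda\,OR^\lambda]/\mathbb E_P[o_0^\lambda]$. Also $|\partial_\rho\log p_\rho|\le\epsilon^{-2}$, so each term of (2) varies by at most $\Delta/(\epsilon^2\lambda)$ over $I$. Take limits for $\lambda=\infty$. ∎

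## 5 Efficiency

To separate estimation from identification, fix any $\rho\in I$ and reveal it to the analyst. We measure estimation error by the least half-length of a fixed-length 95% confidence interval:
$$
R_n(\Psi)=\inf\Big\{r:\ \text{some estimator has }\inf_{Q\in\mathcal Q}Q^n\big(|\hat\psi-\psi(Q,\rho)|\le r\big)\ge0.95\Big\}.
$$
By Markov's inequality, lower bounds on $R_n$ also apply to minimax mean absolute error, up to a constant.

### 5.1 Preliminaries

Choose $\beta>0$ small enough that the constants
$$
t_0=\operatorname{logit}(\omega-\beta)-\operatorname{logit}\omega,\qquad t_1=\operatorname{logit}(\omega+\beta)-\operatorname{logit}\omega
$$
lie in $[-L/2,L/2]$. Given a function $v$ and densities $f_0,f_1$, let $Q[v;f_0,f_1]$ have covariate density $q=\omega f_1+(1-\omega)f_0$ and
$$
m_0=t_0,\qquad m_1=t_1+v,\qquad \pi=\frac{\omega f_1/q-\mu_0}{\mu_1-\mu_0}.
$$
Then $\eta=\omega f_1/q$. It follows that $Q(Y=1)=\omega$ and that $f_y$ is indeed the density of $X$ given $Y=y$. At $v=0$ and $f_0=f_1=1$ we have $\pi=1/2$. So there is a constant $b>0$ such that $Q[v;f_0,f_1]\in\mathcal Q$ whenever $\|v\|_{C^s}\le b$ and $\|f_y-1\|_\infty\le b$.

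Define the convex sets
$$
\mathcal V=\{v:\|v\|_{C^s}\le b\},\qquad \mathcal G=\{\text{densities }g:\|g-1\|_\infty\le b/2\}.
$$
Fix a summary and put $T(v,g)=\psi(Q[v;g,g],\rho)$. Definition 2.2 gives two facts:

- $T(v,g)$ depends only on the law of $v(X)$ when $X\sim g$.
- $T(t,g)=t+t_1-t_0$ for every constant $t\in\mathcal V$.

**Lemma 5.1 (Reweighting).** If $W(\Psi)\le\Delta/k$, then $|T(v,g)-T(v,1)|\le6/k$ for all $v\in\mathcal V$ and $g\in\mathcal G$.

*Proof.* Pick $\rho'\in I$ with $|\rho-\rho'|\ge\Delta/2$. For $g',g''\in\mathcal G$ with $\|g'-g''\|_\infty\le b\Delta/4$, set
$$
f_y=g'+\frac{y-\rho'}{\rho-\rho'}(g''-g').
$$
These are densities within $b$ of $1$, and they give $p_{\rho'}=g'$ and $p_\rho=g''$. Let $Q'=Q[v;g',g']$ and $Q''=Q[v;f_0,f_1]$. By (1),
$$
\psi(Q',\rho)=T(v,g'),\qquad \psi(Q',\rho')=\psi(Q'',\rho'),\qquad \psi(Q'',\rho)=T(v,g'').
$$
Hence $|T(v,g')-T(v,g'')|\le2W(\Psi)$. Now divide the segment from $1$ to $g$ into $\lceil2/\Delta\rceil\le3/\Delta$ equal pieces. ∎

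**Lemma 5.2 (Testing).** Write $R=R_n(\Psi)$. There are constants $C,c_0>0$ with the following properties.

(a) For $v,v'\in\mathcal V$ and $g\in\mathcal G$,
$$
|T(v,g)-T(v',g)|\le2R\,(1+C\sqrt n\,\|v-v'\|_2).
$$

(b) Let $v,v_1,\dots,v_M\in\mathcal V$. Suppose that the $v_j(U)$ have a common law, that the sets $\{v_j\ne v\}$ are disjoint, and that $n\|v_j-v\|_2^2\le c_0\log M$ for every $j$. Then $|T(v,1)-T(v_1,1)|\le2R$.

*Proof.* Consider two sampling laws, each a mixture of product laws that share one value of the target. If their $\chi^2$ divergence is at most $1$, their total variation distance is at most $1/2$. Any valid interval then covers both target values with probability at least $0.4$ under the first law. So the two values differ by at most $2R$.

The density of $Q[v;g,g]$ at $(x,a,y)$ is $g(x)$ times a Lipschitz function of $v(x)$ that is bounded away from zero. Thus
$$
\chi^2(Q[v';g,g],Q[v;g,g])\le C'\|v-v'\|_2^2 .
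$$
The $n$-fold products therefore have divergence at most $1$ if $C'n\|v-v'\|_2^2\le\log2$. Subdividing the segment from $v$ to $v'$ proves (a).

For (b), compare $Q[v;1,1]^n$ with $M^{-1}\sum_jQ[v_j;1,1]^n$. Cross terms in the divergence vanish by disjointness. The divergence is thus at most $M^{-2}\sum_j\exp(C'n\|v_j-v\|_2^2)$, which is at most $1$ when $c_0=1/C'$. ∎

### 5.2 Lower bound for all summaries

Put $k_1=n^{s_1/(2s+d)}$, $k_2=n^{s/(2s+d)}$ and $k_3=k_2(\log n)^{(s+d)/(2s+d)}$. Define the continuous, nondecreasing function
$$
F_n(k)=\begin{cases}
(k^{d/s_1}/n)^{1/2}, & 1\le k\le k_1,\\
n^{-s/(2s+d)}, & k_1\le k\le k_2,\\
(k/n)^{s/(s+d)}, & k_2\le k\le k_3,\\
(\log n/n)^{s/(2s+d)}, & k_3\le k\le\infty .
\end{cases}
$$

**Theorem 5.1.** In the model $\mathcal Q$, for any $s>0$, every summary has $R_n(\Psi)\gtrsim n^{-1/2}$. For $1\le k\le\infty$, every summary with $W(\Psi)\le\Delta/k$ has
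$$
R_n(\Psi)\gtrsim F_n(k).
$$

The proof is in Appendix A.1. It raises the log odds ratio from one constant to another in many small layers. Each layer is created in one corner of the cube, where there are few observations. Reweighting then spreads it until only the opposite corner is uncovered, and that corner is filled in. The summary must rise by a fixed total amount. If its identified sets are narrow, little of the rise can occur during reweighting. It must then occur in the corners, where the data can hardly detect it.

The theorem has three consequences:

1. Moderate narrowing is expensive. For $s\ge1$ and $k\le k_1$, the effective sample size is at most of order $n/k^d$.
2. No point-identified summary can be estimated faster than the whole regression function can be estimated in sup norm (Stone, 1982).
3. Revealing $f_0$, $f_1$ and $\eta$ to the analyst does not help, since the hypotheses compared in Lemma 5.2 share these functions.

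The model $\mathcal Q$ does not require smooth densities or a smooth propensity score. The curse of dimensionality also occurs when they are smooth, as we show on the ball in Appendix A.2.

**Proposition 5.1.** Let the covariate space be the unit ball, with densities taken relative to the uniform distribution. Add to Definition 2.1 the requirement that $f_0,f_1,\pi,\eta$ have $C^s$ norm at most $2$. For $s>0$ and $1\le k\le\infty$, every summary with $W(\Psi)\le\Delta/k$ in this model has
$$
R_n(\Psi)\gtrsim\min\{(k^{d/s}/n)^{1/2},\ \delta_n\}.
$$

## 6 Estimation

We return to the cube and estimate the two terms of (2) separately. Fix $a$, and write $\mu=\mu_a$ and $m=m_a$. Partition the cube into cells of side $h$. In each cell, regress $Y$ on polynomials of degree at most $\ell$ among the observations with $A=a$. Call the fit $\hat\mu_h$. Let $\tilde\mu_h$ be its truncation to the range allowed by $|m|\le L$, and let $\tilde m_h=\operatorname{logit}\tilde\mu_h-\operatorname{logit}\omega$.

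For large $\lambda$ we use the plug-in estimator $G_\lambda(\tilde m_h,1)$.

For smaller $\lambda$ we split the sample into three folds of nearly equal size. The first gives $\tilde\mu=\tilde\mu_h$ with $h\asymp n^{-1/(2s+d)}$. The second gives $\hat\mu=\hat\mu_h$ with $h\asymp n^{-1/(2s)}$. Put $\phi(t)=\exp\{\lambda(\operatorname{logit}t-\operatorname{logit}\omega)\}$, and let $Q_n$ average over the third fold. Define
$$
D=\phi(\tilde\mu)+\phi'(\tilde\mu)(\hat\mu-\tilde\mu),\qquad
\hat Z=Q_n\Big[\Big\{\frac{\rho Y}{\omega}+\frac{(1-\rho)(1-Y)}{1-\omega}\Big\}D(X)\Big]. \tag{3}
$$
The estimator is $\lambda^{-1}\log\hat Z$. Any estimator that is undefined is set to zero.

**Theorem 6.1.** The following bounds hold in the model $\mathcal Q$.

(a) For every $s>0$ and $k_2\le\lambda\le\infty$, we have $R_n(\Psi_\lambda)\lesssim F_n(\lambda)$.

(b) If $s>d/2$, the same bound holds for $1\le\lambda\le ck_1$, where $c>0$ is a constant. In this case also $R_n(\Psi_0)\lesssim n^{-1/2}$.

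The proof is in Appendix A.3.

**Corollary 6.1.** Let $1\le k\le\infty$. If $s>d/2$, or if $s>0$ and $k\ge k_1$, then in the model $\mathcal Q$
$$
\inf_{\Psi:\ W(\Psi)\le\Delta/k}R_n(\Psi)\asymp F_n(k).
$$
A power odds ratio attains this rate.

*Proof.* The lower bound is Theorem 5.1. By Proposition 4.1, every order at least $\lambda=2k/\epsilon^2$ meets the width constraint. If $s>d/2$ and $\lambda\le ck_1$, apply Theorem 6.1(b). Otherwise $k\gtrsim k_1$. Then apply Theorem 6.1(a) with order $\max(\lambda,k_2)$, noting that $F_n(\max(\lambda,k_2))\lesssim F_n(k)$. ∎

The infimum includes non-collapsible summaries. Requiring collapsibility therefore costs only a constant factor in this trade-off.

## 7 Inference

We now withhold $\rho$. Let $\bar R_n(\Psi)$ be the least half-length of a fixed-length interval that covers $\psi(Q,\rho)$ with probability at least $0.95$ for all $Q\in\mathcal Q$ and all $\rho\in I$.

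**Corollary 7.1.** If $s>d/2$, then
$$
\inf_\Psi\bar R_n(\Psi)\asymp n^{-1/2}+\min\Big\{\Delta^{\frac{d}{2s_1+d}}\,n^{-\frac{s_1}{2s_1+d}},\ \ n^{-\frac{s}{2s+d}}\Big\}.
$$
For every $s>0$, we have $\Delta\,\delta_n\lesssim\inf_\Psi\bar R_n(\Psi)\lesssim\delta_n$.

*Proof.* The definitions give $\max(W/2,R_n)\le\bar R_n\le W+R_n$. Put
$$
k_*=\max\{1,(n\Delta^2)^{s_1/(2s_1+d)}\},\qquad B=(k_*^{d/s_1}/n)^{1/2}.
$$
Then $B\ge\Delta/k_*$, with equality if $k_*>1$. The first claim says that the infimum has order $\min(B,\delta_n)$.

If $k_*=1$, the lower bound is $R_n\gtrsim n^{-1/2}$. If $k_*>1$, then either $W>B$, or Theorem 5.1 gives $R_n\gtrsim F_n(k_*)\ge\min(B,\delta_n)$. This argument holds for all $s>0$, and $B\ge\Delta\delta_n$.

For the upper bound, Corollary 6.1 with $k=k_2$ gives $\delta_n$ for all $s>0$. If $s>d/2$ and $B\le\delta_n$, then $k_*\le k_1$, and taking $k=k_*$ gives $B$. ∎

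For $s>d/2$, the geometric odds ratio has $\bar R_n(\Psi_0)\asymp\Delta+n^{-1/2}$. It is therefore rate-optimal among all summaries exactly when $\Delta=O(n^{-1/2})$. When $\Delta\sqrt n\to\infty$, a power odds ratio of growing order admits intervals of smaller order. For a fixed interval $I$, no summary improves on the pointwise regression rate $\delta_n$ (Stone, 1980).

## 8 Conclusion

In the Hölder model with $s>d/2$, the geometric odds ratio lies at one end of an optimal trade-off between identification and estimation. Power means of the odds attain the rest of it. They are different estimands, and high orders describe mainly the highest-risk strata, so the choice among them is also a scientific one. An average that is both point identified and root-$n$ estimable in this model must depend on more than the population distribution of risks. It might use the exposure mechanism, as in Jun and Lee (2020), or a reference population.

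Two cases remain open. We have no matching upper bound in the first regime when $s\le d/2$. For $s>1$, the exponent $d$ in that regime uses the corners of the cube and the absence of smoothness restrictions on the densities, and we do not claim that Proposition 5.1 is sharp.

## Appendix

### A.1 Proof of Theorem 5.1

Write $R=R_n(\Psi)$. Lemma 5.2(a), applied to the constants $0$ and $b$, gives $R\gtrsim n^{-1/2}$. This settles all $k$ below any fixed constant. The width condition strengthens as $k$ grows, so a bound proved at one $k$ also holds at every larger $k$.

Fix a smooth nondecreasing function $\sigma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. We use the following standard fact. If $h\le1$ and a function has derivatives of each order $j\le\ell+1$ bounded by $Ch^{-j}$, then its $C^s$ norm is $O(h^{-s})$.

Let $z(x)=d^{-1}\sum_ix_i$. The density $\varphi$ of $z(U)$ is symmetric, positive and locally Lipschitz on $(0,1)$. It is proportional to $z^{d-1}$ on $(0,1/d)$. Hence
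$$
|(\log\varphi)'(z)|\le \frac{C}{z(1-z)}\quad\text{almost everywhere}. \tag{4}
$$
The function $u=\operatorname{logit}z$ has three properties.

1. There is a constant $t_*>0$ such that, for $0\le t\le t_*$, some $g_t\in\mathcal G$ gives $u(X)$ the law of $u(U)+t$.
2. Its derivatives of order $j\ge1$ are bounded by $C_je^{j|u|}$.
3. The set $\{|u|\ge H\}$ has volume at most $Ce^{-dH}$.

For the first property, $u(U)$ has density $p(u)=\varphi(z)z(1-z)$, and $\log p$ is Lipschitz by (4). So we may take $g_t=p(u-t)/p(u)$. The other two follow from $\min(z,1-z)\asymp e^{-|u|}$.

**Step 1: a moving staircase.** Let $1\le\Lambda\le H$, and set
$$
h=e^{-H},\qquad w=c_1h^s,\qquad N=\lfloor b/(2w)\rfloor .
$$
A *state* is a function
$$
v=w\Big\{i+\sum_{\alpha\in S}\sigma(u-\alpha)\Big\}.
$$
Here $S\subset[-H-1,H]$ is a finite set whose points are at least $\Lambda$ apart, and $i\ge0$ is an integer with $i+|S|\le N$.

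Property 2 gives $\|\sigma(u-\alpha)\|_{C^s}\lesssim e^{s|\alpha|}$. Summing a geometric series yields $\|v\|_{C^s}\le b/2+Cc_1$. Fix $c_1\le b/4$ so small that this is at most $3b/4$. In Step 3 we add one further function of norm $O(c_1)$, and we take $c_1$ small enough that the sum also lies in $\mathcal V$.

There are three moves between states.

- A *slide* replaces $S$ by $S-t$, where $0\le t\le t_*$.
- An *insertion* adds the point $H$ to $S$.
- A *retirement* deletes the point $-H-1$ from $S$ and increases $i$ by one.

If a slide takes $v$ to $v'$, property 1 gives $T(v',1)=T(v,g_t)$. By Lemma 5.1, a slide changes $T(\cdot,1)$ by at most $6/k$. Let $\kappa$ be the supremum of the absolute changes in $T(\cdot,1)$ caused by insertions and retirements.

Start at $v=0$ and insert a point. Slide repeatedly, inserting a new point after each total distance $\Lambda$ until $N$ points have been inserted. Retire each point when it reaches $-H-1$. The final state is the constant $Nw$, so $T$ has increased by $Nw$.

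The total sliding distance is $(N-1)\Lambda+2H+1$, and there are $2N$ insertions and retirements. So $O(N\Lambda+H)$ slides suffice, and
$$
Nw\le C(N\Lambda+H)/k+2N\kappa .
$$
Since $H\le e^{sH}/s\lesssim N$, we conclude that
$$
w\le C_1\Lambda/k+2\kappa. \tag{5}
$$

**Step 2: $k\le k_2$.** An insertion or retirement changes $v$ by at most $w$, and only on $\{|u|\ge H\}$. Property 3 and Lemma 5.2(a) give
$$
\kappa\lesssim R\,(1+\sqrt n\,wh^{d/2}).
$$
Take $\Lambda=1$, and choose $h$ so that $w=2C_1/k$. Then $H\ge1$ once $k$ exceeds a constant, and (5) gives $\kappa\ge w/4$. Therefore
$$
R\gtrsim\min\{k^{-1},(k^{d/s}/n)^{1/2}\}=(k^{d/s}/n)^{1/2},\qquad 1\le k\le k_2. \tag{6}
$$
This proves the theorem for $s\le1$ and $k\le k_2$. For every $s$, it also gives $R\gtrsim\delta_n$ when $k\ge k_2$.

**Step 3: $k\ge k_2$.** We first show that there are constants $\Lambda_0\ge1$ and $c'\in(0,1]$ such that
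$$
\kappa\le2R\quad\text{whenever}\quad \Lambda_0\le\Lambda\le H\ \text{ and }\ nh^{2s+d}\le c'\Lambda. \tag{7}
$$

Just before an insertion, $v$ is constant on $E=\{u\ge H-\Lambda+1\}$. This set contains a cube of side $he^{\Lambda-1}/2$. The insertion adds the function $w\zeta(1-z)$, which is supported in $E$, where
$$
\zeta(t)=\sigma\{\operatorname{logit}(1-t)-H\}.
$$
Extend $\zeta$ to $[0,\infty)$ by continuity at $0$ and by zero on $[1,\infty)$. It equals $1$ on $[0,h/(2e)]$, vanishes on $[h,\infty)$, and has $j$th derivative $O(h^{-j})$.

Take $\Lambda_0\ge\log d$, so that $h\le1/d$. For $t\le1/d$, the set $\{1-z\le t\}$ has volume $(dt)^d/d!$. This is the volume of a ball of radius $r_dt$, for a constant $r_d$. If $\Lambda_0$ is large enough, $E$ contains $M\ge e^{\Lambda/2}$ disjoint balls of radius $r_dh$. Let $x_1,\dots,x_M$ be their centers, and put
$$
v_j(x)=v(x)+w\zeta(|x-x_j|/r_d).
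$$
The added bump has norm $O(c_1)$, so $v_j\in\mathcal V$. Because $v$ is constant on $E$, each $v_j(U)$ has the same law as the state after insertion. Also $n\|v_j-v\|_2^2\lesssim nh^{2s+d}$, so Lemma 5.2(b) applies when $c'$ is small. An insertion therefore changes $T$ by at most $2R$.

A retirement is the mirror image. The state after it is constant on $\{u\le-H-1+\Lambda\}$. The state before it is lower by $w\{1-\sigma(u+H+1)\}$, which is supported on $\{u\le-H\}$. The same argument with negative bumps completes the proof of (7).

Now write $k=k_2K^{(s+d)/(2s+d)}$ with $1\le K\le\log n$. Then
$$
F_n(k)=(K/n)^{s/(2s+d)}=K/k .
$$
For a small constant $\theta\in(0,1)$, choose $\Lambda=\theta K$ and $h=(c'\Lambda/n)^{1/(2s+d)}$. These choices give
$$
w=c_1(c'\theta)^{s/(2s+d)}F_n(k),\qquad \Lambda/k=\theta F_n(k),\qquad H\ge\frac{\log(n/\log n)}{2s+d}.
$$
Fix $\theta$ small enough that $C_1\Lambda/k\le w/2$ and $\Lambda\le H$. If $K\ge\Lambda_0/\theta$, then (5) and (7) yield $R\ge w/8\gtrsim F_n(k)$. If $K<\Lambda_0/\theta$, then $F_n(k)\lesssim\delta_n$ and Step 2 suffices. The case $K=\log n$ covers all $k\ge k_3$.

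**Step 4: $s>1$ and $k\le k_1$.** Here we move a smooth ramp. For $h\le1/4$, put $w=c_2h^s$ and
$$
\chi(z)=\sigma(z/h-1)\,\sigma((1-z)/h-1),\qquad \Phi(z)=z-w\chi(z).
$$
The function $\chi$ vanishes outside $[h,1-h]$ and equals $1$ on $[2h,1-2h]$. For small $c_2$, $\Phi$ is an increasing diffeomorphism of $[0,1]$ that fixes every point outside $[h,1-h]$. Its $j$th iterate $\Phi^j$ moves points by at most $jw$, and $|\log(\Phi^j)'|\lesssim jw/h$.

Let $\varphi_j$ be the density of $\Phi^j(z(U))$, and define the covariate density $g^{(j)}=\varphi_j(z)/\varphi(z)$. Change of variables and (4) give $|\log g^{(j)}|\lesssim jw/h$. For small $c_2$, it follows that $g^{(j)}\in\mathcal G$ for all $j\le J=\lfloor h^{1-s}\rfloor$. Note that $J\ge1$ and $g^{(0)}=1$.

Define
$$
v_\tau=c_3\,\sigma(z+\tau),\qquad v'_\tau=c_3\,\sigma\big(z+\tau+w\{1-\chi(z)\}\big).
$$
The function $w\{1-\chi(z)\}$ has bounded $C^s$ norm. So both functions lie in $\mathcal V$, for all $\tau$, if the constant $c_3$ is small. They agree unless $z$ is within $2h$ of an endpoint, which gives $\|v'_\tau-v_\tau\|_2\lesssim wh^{d/2}$.

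Since $v'_\tau=c_3\sigma(\Phi(z)+\tau+w)$, its law under $g^{(j)}$ equals the law of $v_{\tau+w}$ under $g^{(j+1)}$. For $j<J$, Lemma 5.2(a) therefore gives
$$
|T(v_{\tau+w},g^{(j+1)})-T(v_\tau,g^{(j)})|\lesssim R\,(1+\sqrt n\,wh^{d/2}).
$$

Start at $v_{-1}=0$ and make $\lceil2/w\rceil$ such moves, ending at the constant $c_3$. After every $J$ moves, reset the density to $1$ by Lemma 5.1. There are $O(1/h)$ resets, so
$$
c_3\le \frac{C}{kh}+CR\big(h^{-s}+\sqrt{nh^d}\big).
$$
Take $h=2C/(c_3k)$, which is at most $1/4$ once $k$ exceeds a constant. For $k\le k_1$ this yields
$$
R\gtrsim\min\{k^{-s},(k^d/n)^{1/2}\}=(k^d/n)^{1/2}.
$$
At $k=k_1$ the bound equals $\delta_n$, which also covers $k_1\le k\le k_2$. ∎

### A.2 Proof of Proposition 5.1

In Section 5.1, replace the sup norm on densities by the $C^s$ norm. The functions $\pi$ and $\eta$ are smooth functions of $(v,f_0,f_1)$. For small $b$ they are therefore close in $C^s$ to $1/2$ and $\omega$, and the constructed laws lie in the new model. Lemmas 5.1 and 5.2 hold with the same proofs.

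Steps 1 and 2 above used only properties 1–3 of $u$, so it suffices to verify these on the ball. With $\mathbf e$ the first coordinate vector, take
$$
u(x)=\log\frac{|x+\mathbf e|}{|x-\mathbf e|},\qquad V(x)=\tfrac12(1+|x|^2)\,\mathbf e-x_1x .
$$
The distance from $x$ to $\{\pm\mathbf e\}$ is of order $e^{-|u(x)|}$, which gives properties 2 and 3. Direct calculation gives
$$
V\cdot x=\tfrac12x_1(1-|x|^2),\qquad V\cdot\nabla\log|x\pm\mathbf e|=\tfrac12(\pm1-x_1).
$$
Thus $V$ is tangent to the boundary, and $V\cdot\nabla u=1$. Its flow at time $t$ is a diffeomorphism of the ball that adds $t$ to $u$.

Let $g_t$ be the density of the image of $U$ under this flow. It is jointly smooth in $(t,x)$, and $g_0=1$. Hence $\|g_t-1\|_{C^s}\lesssim t$ for $t\le1$, which gives property 1. The proposition follows from (6). ∎

### A.3 Proof of Theorem 6.1

**The regression fits.** Every bandwidth below has $nh^d\ge n^{c''}$ for a constant $c''>0$, and we take $1/h$ to be an integer. In each cell, form the Gram matrix of the monomials in rescaled coordinates over the observations with $A=a$, and divide it by $nh^d$. The density of $(X,A=a)$ lies between $\epsilon^2$ and $1/\epsilon$. By Bernstein's inequality and a union bound, all these matrices have eigenvalues bounded above and away from zero with probability tending to one. We condition on values of the $(X_i,A_i)$ in the fitting folds for which this holds.

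Each cell then contains $O(nh^d)$ relevant observations. We can write $\hat\mu_h(x)=\sum_il_i(x)Y_i$, where the sum runs over those in the cell of $x$. The weights satisfy $|l_i(x)|\lesssim(nh^d)^{-1}$ and reproduce polynomials of degree at most $\ell$. Hence
$$
\hat\mu_h-\mu=\beta_h+\xi_h,\qquad \|\beta_h\|_\infty\lesssim h^s,\qquad \xi_h(x)=\sum_il_i(x)\{Y_i-\mu(X_i)\}.
$$
Since $|\tilde m_h-m|\lesssim|\hat\mu_h-\mu|$, Hoeffding's lemma gives, for all $x$ and $t>0$,
$$
\mathbb E\,e^{t|\tilde m_h(x)-m(x)|}\le2\exp\{Cth^s+Ct^2/(nh^d)\}. \tag{8}
$$
On each cell, $\xi_h$ is a polynomial whose coefficients are sub-Gaussian with variance proxy $O(1/(nh^d))$. A union bound gives
$$
\|\tilde m_h-m\|_\infty=O_P\big(h^s+\sqrt{\log n/(nh^d)}\big). \tag{9}
$$

**Part (a).** The density bounds give
$$
|G_\lambda(m,p_\rho)-G_\lambda(m,1)|\le\lambda^{-1}\log(1/\epsilon)\lesssim\delta_n .
$$
It remains to bound $\Gamma=G_\lambda(\tilde m_h,1)-G_\lambda(m,1)$.

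For $\lambda\le k_3$, let $\Pi$ be the probability measure proportional to $e^{\lambda m}dx$. Then $e^{\lambda\Gamma}=\int e^{\lambda(\tilde m_h-m)}d\Pi$. Applying Jensen's inequality to the reciprocal as well, we obtain
$$
e^{\lambda|\Gamma|}\le\int e^{\lambda|\tilde m_h-m|}d\Pi .
$$
By (8) and Markov's inequality,
$$
\Gamma=O_P\big(\lambda^{-1}+h^s+\lambda/(nh^d)\big).
$$
The choice $h\asymp(\lambda/n)^{1/(s+d)}$ gives the rate $F_n(\lambda)$.

For $k_3\le\lambda\le\infty$, use $|\Gamma|\le\|\tilde m_h-m\|_\infty$ and (9), with $h\asymp(\log n/n)^{1/(2s+d)}$.

**Part (b).** Let $Z=\int\phi(\mu)p_\rho$, so that the target is $\lambda^{-1}\log Z$. The function $m$ is $s_1$-Hölder. It is therefore within $C/\lambda$ of its maximum on a subcube of side $\lambda^{-1/s_1}$. Hence $\phi(\mu)\lesssim\lambda^{d/s_1}Z$, and
$$
\frac1n\int\phi(\mu)^2\lesssim F_n(\lambda)^2Z^2. \tag{10}
$$

Write $\hat\mu-\mu=\beta_h+\xi_h$ for the second-fold fit. Then
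$$
D-\phi(\mu)=\phi'(\tilde\mu)\beta_h+\phi'(\tilde\mu)\xi_h+\mathrm{Rem},
$$
where $\mathrm{Rem}=\phi(\tilde\mu)+\phi'(\tilde\mu)(\mu-\tilde\mu)-\phi(\mu)$.

On the truncation range, $|\phi'|\lesssim\lambda\phi$ and $|\phi''|\lesssim\lambda^2\phi$. Let $\tilde m$ correspond to $\tilde\mu$. Taylor's theorem gives
$$
|\mathrm{Rem}|\lesssim\lambda^2\phi(\mu)\,(\tilde m-m)^2e^{\lambda|\tilde m-m|}.
$$
By (8), $|\tilde m-m|/\delta_n$ has bounded exponential moments of every fixed order. Also $\lambda\delta_n\le1$. So, pointwise in $x$,
$$
\mathbb E\,\mathrm{Rem}^2\lesssim\lambda^4\delta_n^4\,\phi(\mu)^2,\qquad
\mathbb E\,\phi'(\tilde\mu)^2\lesssim\lambda^2\phi(\mu)^2,\qquad
\mathbb E D^2\lesssim\lambda^2\phi(\mu)^2 .
$$
The last bound uses that $\hat\mu$ is bounded.

Given the first two folds, $\hat Z$ has mean $\int Dp_\rho$. The error $\hat Z-Z$ thus has four parts.

1. The remainder contributes $O_P(\lambda^2\delta_n^2Z)$.
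2. The bias $\beta_h$ contributes $O_P(\lambda n^{-1/2}Z)$.
3. Given the first fold, $\int\phi'(\tilde\mu)\xi_hp_\rho$ is centered. Its variance is at most a constant times
$$
\sum_{\text{cells }B}\frac1{nh^d}\Big(\int_B|\phi'(\tilde\mu)|\Big)^2\le\frac1n\int\phi'(\tilde\mu)^2 .
$$
By (10), it contributes $O_P(\lambda F_n(\lambda)Z)$.
4. Third-fold averaging has conditional variance $O(n^{-1}\int D^2)$. By (10), it also contributes $O_P(\lambda F_n(\lambda)Z)$.

For $1\le\lambda\le k_1$ we have $\lambda\delta_n^2\le F_n(\lambda)$. Indeed, both sides are power functions of $\lambda$. The inequality holds at $\lambda=1$ because $s>d/2$, and at $\lambda=k_1$ because $k_1\delta_n\le1$. Therefore
$$
\hat Z/Z-1=O_P(\lambda F_n(\lambda)).
$$

If $\lambda\le ck_1$, then $\lambda F_n(\lambda)\le c$. For small $c$ we may take logarithms on an event of probability at least $0.98$, and obtain
$$
|\lambda^{-1}\log\hat Z-\lambda^{-1}\log Z|\lesssim F_n(\lambda).
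$$
Applying this for $a=0$ and $a=1$ proves the bound for $\Psi_\lambda$.

For $\Psi_0$, use $\hat Z$ itself in (3), with $\phi(t)=\operatorname{logit}t-\operatorname{logit}\omega$. This function and its first two derivatives are bounded on the truncation range. The same four terms sum to $O_P(\delta_n^2+n^{-1/2})=O_P(n^{-1/2})$. ∎
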